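# Compactness and Exact Convergence Conditions for a Two-Step Hierarchical Algorithm in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step algorithm of Cianciaruso, Marino, Muglia, and Yao in an arbitrary Hadamard space. The parameters $\alpha_n,\beta_n$ tend to zero, $\sum\alpha_n=\infty$, and $\alpha_n+\beta_n$ has a slowly varying majorant of the same average order as $\alpha_n$. The parameters themselves may oscillate freely. We prove that the iterates are always relatively compact, and we give, for each nonexpansive mapping with a fixed point, a necessary and sufficient condition for convergence under all choices of the remaining data. This condition is made explicit for the class of all Hadamard spaces and for real trees, where it is strictly weaker. The majorant is unnecessary in proper spaces, and two examples show that it cannot be omitted in general.

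## 1. Introduction and Preliminary Results

Regularization selects a fixed point of a nonexpansive mapping by adding small, fading perturbations to the iteration. Convergence proofs usually require these perturbations to vary slowly, and they usually rely on a linear structure. For a two-step hierarchical scheme, we replace the first requirement by a bound on the size of the perturbations and the second by nonpositive curvature.

Let $C$ be a closed convex subset of a Hilbert space, let $T,S:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let $f:C\to C$ be a contraction. Following Moudafi [2] and Maingé and Moudafi [3], Cianciaruso, Marino, Muglia, and Yao [1] introduced the algorithm

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Ty_n,\qquad y_n=\beta_nSx_n+(1-\beta_n)x_n. \tag{1.1}$$

Their Theorems 2.4 and 2.5 concern the case $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n/\alpha_n\to\tau<\infty$. Under further conditions on the increments of both sequences, they give strong convergence to the point $\tilde x\in\mathrm{Fix}(T)$ such that

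$$\langle (f-I)\tilde x+\tau(S-I)\tilde x,\;y-\tilde x\rangle\le0,\qquad\forall y\in\mathrm{Fix}(T). \tag{1.2}$$

For $\tau>0$ the further conditions are

$$|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|=o(\alpha_n\beta_n),\qquad \Big|\frac1{\beta_n}-\frac1{\beta_{n-1}}\Big|=O(\alpha_n). \tag{1.3}$$

Later extensions such as [4–6] enlarge the classes of mappings, but they remain in Hilbert spaces and retain conditions on the increments.

For $\beta_n=0$ and constant $f$, (1.1) is Halpern's iteration. Here conditions on the increments cannot simply be deleted [7], although they can when $T$ is averaged [8, 9] or strongly nonexpansive [10]. In Hadamard spaces, the closest results known to us for a general nonexpansive $T$ are those of Saejung [11] and of Wangkeeree and Preechasilp [12]. They treat $\beta_n=0$, assuming that $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.

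We study (1.1) in Hadamard spaces under the size conditions (A1)–(A3) of Section 2. These hold, for instance, whenever $cn^{-\xi}\le\alpha_n\le c'n^{-\xi}$ with $c>0$, $0<\xi\le1$, and $\beta_n=O(\alpha_n)$. Under them we prove the following.

- The iterates are relatively compact, with no compactness assumption on the space or the mappings (Theorem 2.2).
- For each $T$, convergence for all $f$, $S$, $x_0$ is characterized by the almost periodic orbits of $T$ and the mean ratio of the parameters (Theorem 2.5).
- The criterion becomes a Fourier condition for the class of all Hadamard spaces and a majority condition for real trees (Corollaries 2.6 and 2.9).

Both convergence theorems of [1] follow, in every Hadamard space, with no condition on the increments of $\beta_n$ (Corollary 2.7). The case $\tau=\infty$ is not treated.

The linear model for Theorem 2.2 is the ergodic theorem of weak mixing type of Jones and Lin [13]. The role of almost periodicity in nonexpansive dynamics is familiar from Dafermos and Slemrod [14]. Our proof combines Edelstein's asymptotic centers [15] with the Krylov–Bogolyubov construction of invariant measures.

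We now collect the tools; see [16, 17] for background. A *Hadamard space* is a complete geodesic space $(X,d)$ in which

$$d(tu\oplus(1-t)x,b)^2\le t\,d(u,b)^2+(1-t)d(x,b)^2-t(1-t)d(u,x)^2 \tag{1.4}$$

for $t\in[0,1]$. Here $tu\oplus(1-t)x$ is the point of the geodesic $[x,u]$ at distance $t\,d(x,u)$ from $x$. Examples are closed convex subsets of Hilbert spaces, Hadamard manifolds, and complete real trees. The space is *proper* if its closed balls are compact.

Throughout, $X$ is a Hadamard space and $T:X\to X$ is nonexpansive with $F:=\mathrm{Fix}(T)\neq\emptyset$. The set $F$ is closed and convex, and the metric projection $P$ onto $F$ is nonexpansive. Following Berg and Nikolaev [18], put

$$\langle u,x\rangle_b=\tfrac12\big(d(b,u)^2+d(b,x)^2-d(u,x)^2\big).$$

In a Hilbert space this equals $\langle u-b,x-b\rangle$. It is symmetric in $u,x$ and Lipschitz in $(u,x,b)$ on bounded sets.

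**Lemma 1.1.** *For $u,u',x,b\in X$ and $t\in[0,1]$,*

$$\langle u,x\rangle_b+\langle u,b\rangle_x=d(x,b)^2, \tag{1.5}$$

$$|\langle u,x\rangle_b-\langle u',x\rangle_b|\le d(u,u')\,d(x,b), \tag{1.6}$$

$$d(tu\oplus(1-t)x,b)^2\le(1-2t)d(x,b)^2+2t\langle u,x\rangle_b+t^2d(u,x)^2. \tag{1.7}$$

Indeed, (1.5) follows from the definition, (1.6) is the Cauchy–Schwarz inequality of [18], and (1.7) is a rearrangement of (1.4).

**Lemma 1.2** (see [17]). *Let $Z\subset X$ be nonempty, closed, and convex, and let $\phi:Z\to[0,\infty)$ be continuous. Suppose that, for some $c>0$ and all $u,x\in Z$, $t\in[0,1]$,*

$$\phi(tu\oplus(1-t)x)\le t\phi(u)+(1-t)\phi(x)-ct(1-t)d(u,x)^2.$$

*Then $\phi$ has a unique minimizer $z$, and $\phi(u)\ge\phi(z)+c\,d(u,z)^2$ for all $u\in Z$.*

In particular, a nonzero finite Borel measure $\mu$ with compact support has a *barycenter* $q$, the unique minimizer of $\int d(\cdot,y)^2d\mu(y)$. It is characterized by

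$$\int\langle u,y\rangle_q\,d\mu(y)\le0,\qquad\forall u\in X. \tag{1.8}$$

**Lemma 1.3.** *Let $f:X\to X$ be a contraction with coefficient $\rho<1$, let $S:X\to X$ be nonexpansive, and let $\tau\in[0,\infty)$. There is exactly one $\tilde x\in F$ such that*

$$\langle f(\tilde x),y\rangle_{\tilde x}+\tau\langle S\tilde x,y\rangle_{\tilde x}\le0,\qquad\forall y\in F. \tag{1.9}$$

*Proof.* For $x\in F$, let $Qx$ minimize $d(f(x),\cdot)^2+\tau d(Sx,\cdot)^2$ over $F$. By Lemma 1.2, $Qx$ is characterized by $\langle f(x),y\rangle_{Qx}+\tau\langle Sx,y\rangle_{Qx}\le0$ for all $y\in F$. Take $y=Qx'$, and add the inequality obtained by interchanging $x$ and $x'$. By (1.5) and (1.6),

$$(1+\tau)\,d(Qx,Qx')^2\le(\rho+\tau)\,d(x,x')\,d(Qx,Qx').$$

Thus $Q$ is a contraction of $F$, and its fixed points are exactly the solutions of (1.9). □

In a Hilbert space, (1.9) is (1.2).

A point $b$ is *almost periodic* if the closure $K_b$ of its orbit $(T^nb)_{n\ge0}$ is compact and $T^{n_i}b\to b$ for some $n_i\to\infty$. We write $\mathrm{AP}(T)$ for the set of such points. It contains $F$.

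**Lemma 1.4.** *Let $b\in\mathrm{AP}(T)$.*

(a) *$K_b\subset\mathrm{AP}(T)$, and $T$ maps $K_b$ isometrically onto itself. Thus $T^kb\in K_b$ is defined for all $k\in\mathbb Z$.*

(b) *For $y\in K_b$ and $z\in F$ one has $d(y,z)=d(b,z)$ and $Py=Pb$. If the barycenter of a measure on $K_b$ belongs to $F$, it equals $Pb$.*

(c) *For each $\varepsilon>0$ there is $L$ such that any $L$ consecutive integers include a $k$ with $d(T^kb,b)\le\varepsilon$.*

*Moreover, the support of any finite $T$-invariant Borel measure $\nu$ is contained in $\mathrm{AP}(T)$.*

*Proof.* If $T^{n_i}b\to b$, then $T^{n_i}y\to y$ for every $y$ in the orbit, and hence for every $y\in K_b$. So $K_b\subset\mathrm{AP}(T)$, and $K_b=TK_b$ because $TK_b$ is closed. For $y,y'\in K_b\cup F$,

$$d(y,y')=\lim_i d(T^{n_i}y,T^{n_i}y')\le d(Ty,Ty')\le d(y,y').$$

This proves (a) and the first sentence of (b). The second follows because $\int d(z,y)^2d\mu(y)=\mu(K_b)\,d(z,b)^2$ for $z\in F$.

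For (c), let $b,\dots,T^{L-1}b$ be an $\varepsilon$-net of $K_b$. For each $n\in\mathbb Z$ there is $0\le i<L$ with $d(T^{n-i}b,b)=d(T^nb,T^ib)\le\varepsilon$.

Finally, let $y\in\operatorname{supp}\nu$ and $U=B(y,\varepsilon)$. Since $U\subset T^{-n}B(T^ny,\varepsilon)$, every ball $B(T^ny,\varepsilon)$ has measure at least $\nu(U)>0$. Only finitely many of these balls can be pairwise disjoint, so the orbit is totally bounded. By Poincaré's recurrence theorem, $U\cap T^{-n}U\ne\emptyset$ for infinitely many $n$, and $d(T^ny,y)<2\varepsilon$ for these $n$. □

The last lemma is a variant of a lemma of Xu [19]. Let $(\alpha_n)\subset[0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For a real sequence $w$ and a finite set $I$, write $w(I)=\sum_{k\in I}w_k$. A *window sequence* is a sequence of integer intervals $I_j=[m_j,n_j)$, possibly empty, such that

$$m_j\to\infty,\qquad\sup_j\alpha(I_j)<\infty.$$

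**Lemma 1.5.** *Let $(e_n)$ be bounded and nonnegative, let $\kappa>0$, and suppose that $e_{n+1}\le(1-\kappa\alpha_n)e_n+\theta_n$ for large $n$. If $\limsup_j\theta(I_j)\le0$ for every window sequence, then $e_n\to0$.*

*Proof.* Fix $L\ge1$. For large $n$ choose $m=m(n)$ with $L\le\alpha([m,n))\le L+1$; then $m(n)\to\infty$. With $\pi_k=\prod_{i=k+1}^{n-1}(1-\kappa\alpha_i)$, iteration gives

$$e_n\le \exp(-\kappa L)\,e_m+\sum_{k=m}^{n-1}\pi_k\theta_k.$$

Since $0\le\pi_m\le\dots\le\pi_{n-1}=1$, the last sum is a convex combination of the numbers $\theta([l,n))$, $m\le l<n$. The intervals giving the largest of these numbers form a window sequence. Hence $\limsup e_n\le\exp(-\kappa L)\sup_k e_k$, and we let $L\to\infty$. □

## 2. Convergence of the Two-Step Algorithm in Hadamard Spaces

Let $f:X\to X$ have Lipschitz constant $\rho\in[0,1)$ and let $S:X\to X$ have Lipschitz constant $\ell\in[0,1]$. Given $x_0\in X$ and $(\alpha_n),(\beta_n)\subset[0,1]$, the scheme is

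$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)Ty_n,\qquad y_n=\beta_nSx_n\oplus(1-\beta_n)x_n. \tag{2.1}$$

Put $\lambda_n=\alpha_n+\beta_n$ and $\kappa=2(1-\rho)$. We shall use the following hypotheses, in which $(I_j)$ ranges over all window sequences.

(A1) $\alpha_n\to0$, $\beta_n\to0$, and $\sum\alpha_n=\infty$.

(A2) There is $\gamma>0$ such that $\beta(I)\le\gamma(1+\alpha(I))$ for every finite interval $I$.

(A3) There is a null sequence $a_n\ge\lambda_n$ with $\sup_ja(I_j)<\infty$ and $\sum_{k\in I_j}|a_{k+1}-a_k|\to0$.

(A4) There is $\tau\in[0,\infty)$ such that $\beta(I_j)-\tau\alpha(I_j)\to0$.

(A5) $\sum_{k\in I_j}\alpha_k\zeta^k\to0$ and $\sum_{k\in I_j}\beta_k\zeta^k\to0$ for every complex $\zeta\ne1$ with $|\zeta|=1$.

Hypotheses (A1)–(A3) hold if $\beta_n=O(\alpha_n)$ and $\alpha_n$ lies between two positive multiples of a nonincreasing, null, nonsummable sequence. Under (A1) and (A2), every window sequence satisfies $\sup_j\lambda(I_j)<\infty$. Terms of order $o(\lambda_k)$ therefore contribute $o(1)$ to sums over $I_j$.

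We say that $w\in\{\alpha,\beta\}$ is *balanced for $T$* if

$$\limsup_{j\to\infty}\sum_{k\in I_j}w_k\langle u,T^kb\rangle_{Pb}\le0 \tag{2.2}$$

for all $b\in\mathrm{AP}(T)$, all $u\in X$, and all window sequences. By (1.8), this means that every nonzero weak\* cluster point of the measures $\sum_{k\in I_j}w_k\delta_{T^kb}$ has barycenter $Pb$. The condition involves neither $f$ nor $S$, and (2.2) holds trivially for $b\in F$.

**Proposition 2.1.** *Assume (A1) and (A2). Then $(x_n)$ and $(y_n)$ are bounded, and there is $M_0$ such that*

$$d(x_{n+1},Tx_n)\le M_0\lambda_n. \tag{2.3}$$

*For each bounded $B\subset X$ there is $M$ such that, whenever $b\in B$ and $\alpha_n\le1/2$,*

$$\begin{aligned}d(x_{n+1},Tb)^2\le{}&\big(1-\kappa\alpha_n-2(1-\ell)\beta_n\big)\,d(x_n,b)^2\\&+2\alpha_n\langle f(b),x_{n+1}\rangle_{Tb}+2\beta_n\langle Sb,x_n\rangle_b+M\lambda_n^2.\end{aligned} \tag{2.4}$$

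*Proof.* Fix $o\in F$ and put $D=\max\{d(f(o),o),d(So,o)\}$. Convexity of $d(\cdot,o)$ gives

$$d(x_{n+1},o)\le(1-(1-\rho)\alpha_n)\,d(x_n,o)+D\lambda_n.$$

Partition the indices into consecutive intervals $I$ with $1\le\alpha(I)\le2$, so that $\lambda(I)\le2+3\gamma$. If $d(x_n,o)=r$ at the start of one interval, then it is at most $r+D(2+3\gamma)$ within that interval, and at most $\exp(\rho-1)r+D(2+3\gamma)$ at the start of the next. So $(x_n)$ is bounded, and hence so is $(y_n)$. It follows that $d(y_n,x_n)=O(\beta_n)$ and $d(x_{n+1},Ty_n)=O(\alpha_n)$, which gives (2.3).

Put $e=d(x_n,b)^2$. By (1.7) and (1.6), uniformly for $b\in B$,

$$\begin{aligned}
d(x_{n+1},Tb)^2&\le(1-2\alpha_n)\,d(y_n,b)^2+2\alpha_n\langle f(x_n),Ty_n\rangle_{Tb}+O(\alpha_n^2),\\
d(y_n,b)^2&\le(1-2\beta_n)e+2\beta_n\big(\langle Sb,x_n\rangle_b+\ell e\big)+O(\beta_n^2),\\
\langle f(x_n),Ty_n\rangle_{Tb}&\le\langle f(b),Ty_n\rangle_{Tb}+\rho\, d(x_n,b)\,d(y_n,b)\\
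&\le\langle f(b),x_{n+1}\rangle_{Tb}+\rho e+O(\lambda_n).
\end{aligned}$$

Substituting the second and third estimates into the first gives (2.4). □

Under (A1)–(A3) the iterates need not be asymptotically regular. The next theorem replaces that property.

**Theorem 2.2.** *Assume (A1) and (A2).*

(1) *If (A3) holds, or if $X$ is proper, then $(x_n)$ is relatively compact.*

(2) *Whenever $(x_n)$ is relatively compact, its set $K$ of cluster points satisfies $TK=K\subset\mathrm{AP}(T)$.*

*Proof.* (1) The proper case follows from Proposition 2.1, so assume (A3). Fix $o\in F$ and $R\ge\sup_nd(x_n,o)$. The smallest set that contains $o,x_0$ and is closed under $T,S,f$ and midpoints is countable. Its closure is convex and invariant under the three mappings. We may therefore suppose that $X$ is separable.

If the conclusion fails, there are $\varepsilon>0$ and a subsequence $(x_{n_j})$ whose mutual distances are at least $3\varepsilon$. Then

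$$\liminf_j d(x_{n_j},Z)\ge\varepsilon\quad\text{for every nonempty compact }Z\subset X. \tag{2.5}$$

Choose $L\ge1$ with $4R^2\exp(-\kappa L)<\varepsilon^2$. For large $j$, choose $I_j=[m_j,n_j)$ with $L\le\alpha(I_j)\le L+1$. This is a window sequence.

*Step 1: a compactification.* Put $\phi_n=d(x_n,\cdot)^2$, and let $\Phi$ be the closure of $\{\phi_n\}$ for pointwise convergence. The functions $\sqrt{\phi_n}$ are 1-Lipschitz and are at most $R$ at $o$. Since $X$ is separable, $\Phi$ is compact and metrizable, and $(\phi,y)\mapsto\phi(y)$ is jointly continuous.

By (1.4), each $\phi\in\Phi$ satisfies the hypothesis of Lemma 1.2 with constant $1$. Let $m(\phi)$ be its minimum and $c(\phi)$ its minimizer. Then

$$\phi(u)\ge m(\phi)+d(u,c(\phi))^2,\qquad\forall u\in X. \tag{2.6}$$

Taking $u=o$ gives $0\le m(\phi)\le R^2$ and $d(o,c(\phi))\le R$.

The function $m$ is Borel, being an infimum over a fixed dense sequence of $X$. Let $c_i(\phi)$ be the first term of that sequence at which $\phi<m(\phi)+1/i$. Each $c_i$ is Borel and $c_i\to c$ by (2.6), so $c$ is Borel.

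*Step 2: an invariant measure on $X$.* After passing to a subsequence, the measures

$$\mu_j=\sum_{k\in I_j}a_k\,\delta_{(\phi_k,\phi_{k+1})}$$

converge weak\* to a finite measure $\mu$ on $\Phi\times\Phi$, of mass at least $L$. By (A3) and summation by parts, the two marginals of $\mu$ coincide.

Each $(\phi,\psi)\in\operatorname{supp}\mu$ is a limit of pairs $(\phi_k,\phi_{k+1})$ with $k\to\infty$. By (2.3), $d(x_{k+1},Ty)\le d(x_k,y)+M_0\lambda_k$ for all $y$, so $\psi\circ T\le\phi$. Together with (2.6), this yields

$$m(\psi)+d\big(Tc(\phi),c(\psi)\big)^2\le\psi(Tc(\phi))\le m(\phi).$$

The integrals of $m(\phi)$ and $m(\psi)$ with respect to $\mu$ are equal. Therefore

$$c(\psi)=Tc(\phi)\qquad\text{for $\mu$-almost every }(\phi,\psi). \tag{2.7}$$

Consequently the image $\nu$ of the common marginal under $c$ is $T$-invariant. Its support has full measure because $X$ is separable, and it lies in $\mathrm{AP}(T)$ by Lemma 1.4.

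Take a sequence $(b_i)$ dense in $\operatorname{supp}\nu$, and put $Z_i=K_{b_1}\cup\dots\cup K_{b_i}$. These sets are compact and $T$-invariant, and they lie in the closed ball of center $o$ and radius $R$.

*Step 3: the iterates approach $Z_i$.* Define

$$[u,\phi]_b=\tfrac12\big(d(b,u)^2+\phi(b)-\phi(u)\big).$$

Then $[u,\phi_k]_b=\langle u,x_k\rangle_b$, and $[u,\phi]_{c(\phi)}\le0$ by (2.6). With $t^+=\max\{t,0\}$, set

$$\Delta_i(\phi,\psi)=\max\Big\{[f(b),\psi]_{Tb}^++[Sb,\phi]_b^+\;:\;b\in Z_i,\ \phi(b)=\min_{Z_i}\phi\Big\}.$$

These functions are bounded uniformly in $i$. Each is upper semicontinuous, because $Z_i$ is compact and a limit of minimizers over $Z_i$ minimizes the limit function.

Apply (2.4) with $b$ a point of $Z_i$ nearest to $x_k$. Since $Tb\in Z_i$, for large $k$ we get

$$d(x_{k+1},Z_i)^2\le(1-\kappa\alpha_k)\,d(x_k,Z_i)^2+2a_k\Delta_i(\phi_k,\phi_{k+1})+M\lambda_k^2.$$

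Iterating over $I_j$ and using upper semicontinuity, we obtain

$$\limsup_jd(x_{n_j},Z_i)^2\le4R^2\exp(-\kappa L)+2\int\Delta_i\,d\mu. \tag{2.8}$$

For almost every $(\phi,\psi)$, (2.7) holds and $c(\phi)\in\operatorname{supp}\nu$. For such a pair, $\min_{Z_i}\phi\to m(\phi)$. By (2.6), any choice of minimizers of $\phi$ over $Z_i$ then converges to $c(\phi)$. Hence

$$\Delta_i(\phi,\psi)\longrightarrow[f(c(\phi)),\psi]_{c(\psi)}^++[Sc(\phi),\phi]_{c(\phi)}^+=0.$$

By dominated convergence, the right side of (2.8) is less than $\varepsilon^2$ for large $i$. This contradicts (2.5).

(2) If $x_{n_j}\to b$, then (2.3) shows that $x_{n_j+1}\to Tb$ and that $T$ maps every cluster point of $(x_{n_j-1})$ to $b$. Thus $TK=K$, and orbits in $K$ are relatively compact.

Given $b\in K$, choose $z_n\in K$ with $T^nz_n=b$. For $n<n'$,

$$d(T^{n'-n}b,b)=d(T^{n'}z_n,T^{n'}z_{n'})\le d(z_n,z_{n'}).$$

By compactness, the right side can be made arbitrarily small with $n'-n$ arbitrarily large. So $b\in\mathrm{AP}(T)$. □

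The next lemma transfers inequalities from the orbits in $K$ to the iterates.

**Lemma 2.3.** *Assume (A1) and (A2), and let $(x_n)$ be relatively compact with cluster set $K$. Let $G,G':X\times X\to\mathbb R$ be Lipschitz on bounded sets, and put $G_k=\alpha_kG+\beta_kG'$. Suppose that*

$$\limsup_j\sum_{k\in I_j}G_k(T^kb,T^{k+1}b)\le0$$

*for all $b\in K$ and all window sequences. Then $\limsup_j\sum_{k\in I_j}G_k(x_k,x_{k+1})\le0$ for all window sequences.*

*Proof.* Let $\eta=\limsup_j\lambda(I_j)$, and pass to a subsequence along which the sums in the conclusion tend to their upper limit. Since $TK=K$, there are $b_j\in K$ with $d(x_{m_j},T^{m_j}b_j)=d(x_{m_j},K)\to0$. We may assume $b_j\to b\in K$. By (2.3), for $m_j\le k\le n_j$,

$$d(x_k,T^kb)\le M_0\lambda(I_j)+d(x_{m_j},K)+d(b_j,b)\le M_0\eta+o(1).$$

Hence the upper limit in question is at most $M_1\eta^2$, where $M_1$ does not depend on the window sequence.

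Now take $\Lambda>\sup_j\lambda(I_j)$. Since $\lambda_k\to0$, each $I_j$ splits into $N$ consecutive intervals of $\lambda$-mass at most $\Lambda/N+o(1)$. Applying the estimate to these $N$ window sequences bounds the upper limit by $M_1\Lambda^2/N$. Let $N\to\infty$. □

**Lemma 2.4.** *Assume (A1) and (A2). Let $f\equiv u$ and $S\equiv v$ be constant, and suppose that $x_n\to z$. Then $z\in F$. If $b\in X$ is such that $d(T^kb,z)$ does not depend on $k$, then for every window sequence*

$$\limsup_j\sum_{k\in I_j}\big(\alpha_k\langle u,T^{k+1}b\rangle_z+\beta_k\langle v,T^kb\rangle_z\big)\le0. \tag{2.9}$$

*Proof.* By (2.3), $z\in F$. The numbers $e_k=d(x_k,T^kb)^2$ converge to $d(z,b)^2$. Apply (2.4) at the point $T^kb$ with $\rho=\ell=0$, and then use (1.5):

$$\begin{aligned}e_{k+1}-e_k&\le2\alpha_k\big(\langle u,x_{k+1}\rangle_{T^{k+1}b}-e_k\big)+2\beta_k\big(\langle v,x_k\rangle_{T^kb}-e_k\big)+M\lambda_k^2\\&=-2\alpha_k\langle u,T^{k+1}b\rangle_z-2\beta_k\langle v,T^kb\rangle_z+o(\lambda_k).\end{aligned}$$

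Summing over $I_j$ gives (2.9), because $e_{n_j}-e_{m_j}\to0$. □

**Theorem 2.5.** *Assume (A1) and (A2), and suppose that (A3) holds or that $X$ is proper. For a given $T$, the following are equivalent.*

(i) *The sequence (2.1) converges for every contraction $f$, every nonexpansive $S$, and every $x_0$.*

(ii) *It converges for all constant $f,S$ and every $x_0$.*

(iii) *Both $\alpha$ and $\beta$ are balanced for $T$, and either $F$ is a singleton or (A4) holds.*

*In this case the limit lies in $F$, and under (A4) it is the solution $\tilde x$ of (1.9).*

*Proof.* Clearly (i) implies (ii).

(iii)⇒(i). By Theorem 2.2, $(x_n)$ is relatively compact and $K\subset\mathrm{AP}(T)$. Put

$$G(x,x')=\langle f(Px),x'\rangle_{Px},\qquad G'(x,x')=\langle SPx,x\rangle_{Px}.$$

With $b=Px_k$, (2.4) gives

$$d(x_{k+1},F)^2\le(1-\kappa\alpha_k)\,d(x_k,F)^2+2G_k(x_k,x_{k+1})+M\lambda_k^2.$$

For $b\in K$ and $p=Pb=PTb$, Lemma 1.4(b) shows that

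$$G_k(T^kb,T^{k+1}b)=\alpha_k\langle f(p),T^k(Tb)\rangle_p+\beta_k\langle Sp,T^kb\rangle_p.$$

So (2.2) gives the hypothesis of Lemma 2.3, and Lemma 1.5 yields $d(x_n,F)\to0$. This finishes the proof if $F$ is a singleton.

Now suppose that (A4) holds, and redefine

$$G(x,x')=\langle f(\tilde x),x'\rangle_{\tilde x},\qquad G'(x,x')=\langle S\tilde x,x\rangle_{\tilde x}.$$

With $b=\tilde x$, (2.4) gives

$$d(x_{k+1},\tilde x)^2\le(1-\kappa\alpha_k)\,d(x_k,\tilde x)^2+2G_k(x_k,x_{k+1})+M\lambda_k^2.$$

We have just shown that $K\subset F$. Thus, for $b\in K$, (A4) and (1.9) give

$$\sum_{k\in I_j}G_k(T^kb,T^{k+1}b)=\alpha(I_j)\big(\langle f(\tilde x),b\rangle_{\tilde x}+\tau\langle S\tilde x,b\rangle_{\tilde x}\big)+o(1)\le o(1).$$

By Lemmas 2.3 and 1.5, $x_n\to\tilde x$.

(ii)⇒(iii). Suppose that one of the two sequences is not balanced. By Lemma 1.4, there are $b\in\mathrm{AP}(T)$, $u\in X$, and a window sequence such that, with $p=Pb$, one of the sums

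$$\sum_{k\in I_j}\alpha_k\langle u,T^{k+1}b\rangle_p,\qquad\sum_{k\in I_j}\beta_k\langle u,T^kb\rangle_p \tag{2.10}$$

has a positive limit. Along a subsequence, $\sum_{k\in I_j}\alpha_k\delta_{T^{k+1}b}$ and $\sum_{k\in I_j}\beta_k\delta_{T^kb}$ converge weak\* to measures $\mu_1$ and $\mu_2$ on $K_b$. Let $q_i$ be the barycenter of $\mu_i$, with $q_i=p$ if $\mu_i=0$.

Run the algorithm with $f\equiv q_1$ and $S\equiv q_2$, and let $z\in F$ be its limit. By Lemmas 1.4(b) and 2.4, followed by (1.5) and (1.8),

$$\begin{aligned}0\ge\sum_{i=1}^2\int\langle q_i,y\rangle_z\,d\mu_i(y)&=\sum_{i=1}^2\int\big(d(q_i,z)^2-\langle z,y\rangle_{q_i}\big)\,d\mu_i(y)\\&\ge\sum_{i=1}^2\mu_i(K_b)\,d(q_i,z)^2.\end{aligned}$$

If $\mu_i\ne0$, then $q_i=z\in F$, so $q_i=p$ by Lemma 1.4(b). By (1.8), both sums in (2.10) have nonpositive limits along the subsequence. This is a contradiction.

It remains to prove (A4) when $F$ contains distinct points $p,p'$. Take $f\equiv p$, $S\equiv p'$, and $x_0=p$. Since $[p,p']\subset F$, we have $x_n=t_np'\oplus(1-t_n)p$, where

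$$t_{n+1}-t_n=\beta_n(1-t_n)-\alpha_nt_n+O(\alpha_n\beta_n).$$

By (ii), $t_n\to t\in[0,1]$. Summation gives $(1-t)\beta(I_j)-t\alpha(I_j)\to0$ for every window sequence. Choosing one with $\alpha(I_j)\ge1$ excludes $t=1$. Hence (A4) holds with $\tau=t/(1-t)$. □

Below, "for all data" means for every nonexpansive $T$ with a fixed point, every nonexpansive $S$, every contraction $f$, and every $x_0$.

**Corollary 2.6.** *Assume (A1)–(A3). The algorithm converges for all data in all Hadamard spaces if and only if (A4) and (A5) hold. The limit is then $\tilde x$. For the class of proper Hadamard spaces, the same equivalence holds without (A3).*

*Proof.* Theorem 2.5, applied to the identity of $\mathbb C$, shows that (A4) is necessary. For the rotation $Tx=\zeta x$ with $\zeta\neq1$ and for $b=1$, (2.2) reads

$$\limsup_j\operatorname{Re}\Big(\bar u\sum_{k\in I_j}w_k\zeta^k\Big)\le0,\qquad\forall u\in\mathbb C.$$

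So (A5) is necessary.

Conversely, it suffices to derive (2.2) from (A5). Let $b\in\mathrm{AP}(T)$, $p=Pb$, and $g(k)=\langle u,T^kb\rangle_p$ for $k\in\mathbb Z$. By Lemma 1.4(a) and (c), $g$ is almost periodic in Bohr's sense. By Bohr's approximation theorem, it is a uniform limit of linear combinations of sequences $(\zeta^k)$ with $|\zeta|=1$. It therefore has a Cesàro mean $\bar g$, and (A5) gives

$$\sum_{k\in I_j}w_kg(k)=\bar g\,w(I_j)+o(1),\qquad w\in\{\alpha,\beta\}.$$

Let $\nu$ be a weak\* cluster point of $N^{-1}\sum_{k=0}^{N-1}\delta_{T^kb}$, and let $q$ be its barycenter. Since $\nu$ is $T$-invariant,

$$\int d(Tq,y)^2d\nu(y)=\int d(Tq,Ty)^2d\nu(y)\le\int d(q,y)^2d\nu(y).$$

Hence $Tq=q$, and $q=p$ by Lemma 1.4(b). Now (1.8) gives $\bar g=\int\langle u,y\rangle_p\,d\nu(y)\le0$. □

**Corollary 2.7.** *Let $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n/\alpha_n\to\tau\in[0,\infty)$. Suppose that $\sum|\alpha_n-\alpha_{n-1}|<\infty$ or that $|\alpha_n-\alpha_{n-1}|=o(\alpha_n)$. Then $x_n\to\tilde x$ for all data in every Hadamard space.*

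*Proof.* Hypotheses (A1) and (A2) are clear. For every window sequence,

$$\sum_{k\in I_j}|\alpha_{k+1}-\alpha_k|\to0,\qquad\sum_{k\in I_j}|\beta_k-\tau\alpha_k|\to0.$$

The first relation gives (A3), with $a_n$ a multiple of $\alpha_n$. By summation by parts, it also gives (A5) for $\alpha$. The second relation then gives (A4), and (A5) for $\beta$. □

This contains Theorems 2.4 and 2.5 of [1]. We next identify the mappings for which (A5) can be omitted.

**Corollary 2.8.** *If $\mathrm{AP}(T)=F$, then (A1)–(A4) imply $x_n\to\tilde x$ for all $f,S,x_0$. If $\mathrm{AP}(T)\ne F$, there are $c>0$ and parameters $c/(n+1)\le\alpha_n\le1/(n+1)$, $\beta_n=0$, for which (2.1) diverges for some constant $f$ and some $x_0$.*

*Proof.* In the first case (2.2) is trivial. In the second, take $b\in\mathrm{AP}(T)\setminus F$, and put $r=d(b,Pb)>0$ and $E=\{k:d(T^kb,b)\le r\}$. The number

$$\langle b,T^kb\rangle_{Pb}=r^2-\tfrac12d(b,T^kb)^2$$

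is at least $r^2/2$ on $E$ and at least $-r^2$ elsewhere. By Lemma 1.4(c), $E$ meets every interval of some length $L$.

Put $\alpha_k=1/(k+1)$ on $E$ and $\alpha_k=1/(8L(k+1))$ elsewhere. Then (A1)–(A4) hold. For $I_j=[j,2j)$, $w=\alpha$, and $u=b$, the sums in (2.2) have lower limit at least $r^2/(4L)-r^2/(8L)>0$. Theorem 2.5 completes the proof. □

For plane rotations, balance means exact cancellation. In a branching space it can amount to an inequality.

**Corollary 2.9.** *Assume (A1)–(A3). The algorithm converges for all data in all complete real trees if and only if (A4) holds and*

$$\limsup_j\big(w(I_j\cap E)-\tfrac12w(I_j)\big)\le0 \tag{2.11}$$

*for $w\in\{\alpha,\beta\}$, every window sequence, and every residue class $E$ modulo an integer $q\ge2$.*

*Proof.* We apply Theorem 2.5. The identity of a segment shows that (A4) is necessary. Let $T$ cyclically permute the legs of a star with $q$ unit legs, let $b$ be a tip, and let $u=T^ib$. Then $\langle u,T^kb\rangle_{Pb}$ equals $1$ if $k\equiv i\pmod q$ and $-1$ otherwise. So (2.2) implies (2.11).

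Conversely, let $X$ be a complete real tree, $b\in\mathrm{AP}(T)\setminus F$, $p=Pb$, and $r=d(b,p)$. The points $T^kb$ and $T^lb$ lie in the same component of $X\setminus\{p\}$ exactly when $d(T^{k-l}b,b)<2r$. This is a translation-invariant equivalence relation on $\mathbb Z$, and by Lemma 1.4(c) it is not equality. It is therefore congruence modulo some $q\ge1$.

Since $d(p,Tb)=r$, nonexpansiveness forces $T$ to map $[p,b]$ isometrically onto $[p,Tb]$. If $q=1$, these segments would share a nontrivial initial part, which $T$ would fix. This contradicts $p=Pb$, so $q\ge2$.

Let $u\ne p$ and $t=d(u,p)$. The indices $k$ for which $T^kb$ lies in the component of $u$ are contained in one class $E$ modulo $q$. Thus $\langle u,T^kb\rangle_p$ is at most $tr$ on $E$ and equals $-tr$ elsewhere. Hence (2.11) implies (2.2). □

*Remark 2.10.* Corollary 2.7 covers $\alpha_n=\beta_n=1/(n+1)$, which (1.3) excludes. Corollary 2.6 also covers

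$$\alpha_n=\frac{2+\cos n^2}{3(n+1)},\qquad\beta_n=\frac{1+\sin n^2}{3(n+1)}.$$

Indeed, Weyl's equidistribution theorem and summation by parts give (A5), and (A4) with $\tau=1/2$. Here neither $\beta_n/\alpha_n$ nor $\alpha_{n+1}/\alpha_n$ converges.

If $\alpha_n=\beta_n=c_n/(n+2)$, where $c_n$ repeats the values $2,1,1$, then (2.11) holds but (A5) fails. The algorithm converges for all data in every complete real tree, yet it can diverge when $T$ rotates the plane through $2\pi/3$.

We finish with two examples concerning (A3). In both, $\beta_n=0$ and $\mathrm{AP}(T)=F$ is a singleton, so condition (iii) of Theorem 2.5 holds. Nevertheless $(x_n)$ diverges, and by Theorem 2.2(2) it is not even relatively compact.

*Example 2.11.* Let $h_n\ge1$ tend to infinity, however slowly. We obtain divergence with $\alpha_n\to0$ and

$$\frac1{n+1}\le\alpha_n\le\frac{h_n}{n+1}.$$

For bounded $h_n$ these inequalities imply (A3), so the permitted order of growth is sharp.

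Put $q_1=4$. Given $q_j$, choose a multiple $N_j\ge q_j^2$ of $q_j$ such that $h_n\ge q_j$ for $n\ge N_j$, and set $q_{j+1}=100N_j$. Let $\sigma_0$ be the law of $\exp(2\pi\mathrm i\sum_l\varepsilon_l/q_l)$, where the $\varepsilon_l$ are independent uniform signs. Distinct sign sequences give distinct points, so $\sigma_0$ and $\sigma=\sigma_0*\sigma_0$ have no atoms. Moreover,

$$\hat\sigma(k):=\int\zeta^k\,d\sigma(\zeta)=\prod_l\cos^2(2\pi k/q_l)\ge0.$$

Let $T$ be multiplication by $\zeta$ on $L^2(\sigma)$, regarded as a real Hilbert space. A unitary operator without eigenvalues has no nonzero relatively compact orbit, so $\mathrm{AP}(T)=F=\{0\}$.

Let $I_j=[N_j,2N_j)$. Put $\alpha_k=q_j/(k+1)$ if $k\in I_j$ is a multiple of $q_j$, and $\alpha_k=1/(k+1)$ at all other indices. Then $\alpha_k\to0$ and $\alpha(I_j)\le2$. The multiples of $q_j$ in $I_j$ carry $\alpha$-mass at least $1/2$, and for them

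$$\hat\sigma(k)\ge1-\sum_{l>j}(4\pi N_j/q_l)^2\ge\tfrac12.$$

Let $u$ be the constant function $1$, let $f\equiv u$, and let $b=T^{-1}u$. Then $\sum_{k\in I_j}\alpha_k\langle u,T^{k+1}b\rangle_0\ge1/4$. By Lemma 2.4, $(x_n)$ cannot converge.

*Example 2.12.* Without (A3), Corollary 2.6 fails too: (A1), (A2), (A4), and (A5) do not imply convergence in every Hadamard space. We use a random sparse sequence, in the spirit of [20], and a cone over a graph of girth at least six, a type of space studied in [21].

*The parameters.* Choose integers $s_i$ independently and uniformly in $[i^7,(i+1)^7)$, $i\ge1$. The probability that $s_i=s_k+s_l-s_m$ for some $i$ and some $k,l,m<i$ is at most $\sum_i i^3/(7i^6)<1$. So with positive probability $A=\{s_i\}$ is a Sidon set, meaning that a sum of two of its elements determines them up to order.

Almost surely, we also have

$$\frac1N\sum_{i=1}^N\zeta^{s_i}\to0\qquad\text{for all }\zeta\ne1,\ |\zeta|=1. \tag{2.12}$$

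To see this, put $W_N(\zeta)=N^{-1}\sum_{i\le N}(\zeta^{s_i}-\mathbb E\zeta^{s_i})$. By Hoeffding's inequality and the Borel–Cantelli lemma, the maximum of $|W_N|$ over $N^8$ equally spaced points of the circle tends to zero almost surely. Since $W_N$ has Lipschitz constant at most $2(N+1)^7$ on the circle, it tends to zero uniformly. Finally, $\mathbb E\zeta^{s_i}\to0$ for each $\zeta\ne1$.

Fix a Sidon set $A$ satisfying (2.12). Put $\alpha_{s_i}=1/i$, put $\alpha_k=0$ for $k\notin A$, and let $\beta_k=0$. Then (A1), (A2), and (A4) hold, and (A5) follows from (2.12) by summation by parts.

*The space.* Let $\Gamma$ be the bipartite graph with vertices $u_k,v_k$ $(k\in\mathbb Z)$ and an edge of length $\pi/3$ from $u_k$ to $v_l$ whenever $l-k\in A$. By (2.12), $A$ lies in no residue class modulo any $q\ge2$. Thus $A-A$ generates $\mathbb Z$, and $\Gamma$ is connected. The Sidon property excludes cycles with four edges, so every cycle has length at least $2\pi$.

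Consequently $\Gamma$ is a complete CAT(1) space, and its Euclidean cone $X$ is a Hadamard space [16, II.1.15 and II.3.14]. The metric of the cone is given by

$$d(t\xi,t'\xi')^2=t^2+t'^2-2tt'\cos\min\{\pi,d_\Gamma(\xi,\xi')\}.$$

Let $o$ be the apex, and identify the points of $\Gamma$ with the points at distance $1$ from $o$.

The shift $u_k\mapsto u_{k+1}$, $v_k\mapsto v_{k+1}$ induces an isometry $T$ of $X$. For $n\ne0$, each closed edge is disjoint from its image under $T^n$. Hence $d_\Gamma(\xi,T^n\xi)\ge\pi/3$ for all $\xi\in\Gamma$, and $\mathrm{AP}(T)=F=\{o\}$.

Take $f\equiv u_0$ and $b=v_{-1}$. For $k\in A$,

$$\langle u_0,T^{k+1}b\rangle_o=\langle u_0,v_k\rangle_o=\cos\frac\pi3=\frac12.$$

The intervals $I_j=[s_j,s_{2j})$ satisfy $1/2\le\alpha(I_j)\le1$, so (2.9) fails with $z=o$. By Lemma 2.4, $(x_n)$ diverges for every $x_0$.

In summary, under (A1) and (A2), Theorem 2.5 decides convergence in every proper Hadamard space, and in every Hadamard space when (A3) also holds. The examples show that a different criterion would be needed for nonproper spaces without (A3), and we do not give one.
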